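# Exact Consensus from a Single Gossip Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized training attains its optimal complexity when the averaging matrix is factored into local matrices. The factors used for this purpose change at every step and are not gossip matrices. We ask whether they can all be one and the same gossip matrix. We prove that they can on every connected network, provided a gossip step may span a constant number of hops. For $n$ workers and vertex expansion $\psi$, we construct a nonnegative doubly stochastic $W$ with $W^R=\mathbf 1\mathbf 1^\top/n$ and $R\le \mathrm{polylog}(n)/\psi$. One hop is not enough in general. On every bounded-degree network, our $R$ is optimal up to the polylogarithmic factor, even against time-varying gossip that only has to halve the consensus error. As a consequence, plain gossip reproduces centralized SGD exactly, with no momentum, no gradient tracker and no assumption on data heterogeneity.

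## 1 Introduction

Averaging is the basic operation of data-parallel training. Lu and De Sa [1] separate a training system into an application, a protocol and a topology. They call the protocol decentralized when workers communicate only through one fixed doubly stochastic matrix $W$, which need not be symmetric.

**Two routes to the optimal rate.** Their algorithm DeFacto writes $J_n=\mathbf 1\mathbf 1^\top/n$ as a product of at most $2D$ local matrices, where $D$ is the diameter. It reaches exact consensus, but its factors are not gossip matrices. Their algorithm DeTAG uses a single gossip matrix. It reaches only approximate consensus, and compensates with momentum, a gradient tracker, and a logarithmic factor that depends on the data.

**The difficulty of having both.** If $W^R=J_n$, then all eigenvalues of $W$ but one vanish, so $\operatorname{tr}W^k=1$ for every $k\ge1$. The self-weights of all $n$ workers must sum to one, and so must the weights of all closed walks of any given length. This rules out assembling $W$ from many clusters that mix locally. Moreover, a sparse network offers only $O(n)$ weights with which to match $n^2$ entries.

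This leads to our question: *Can the factors in DeFacto be one and the same gossip matrix, and how many factors are then needed?* Our contributions are the following.

- In Section 4, we record two limits: one-hop matrices cannot do this on trees, and any sequence of gossip steps needs $\Omega(1/\psi)$ steps.
- In Section 5, we prove the main result: on every connected network, a single gossip matrix of constant range reaches exact consensus in $\mathrm{polylog}(n)/\psi$ steps.
- In Section 6, we derive DeRoot, a version of DeFacto that is decentralized in all three layers.

## 2 Related Work

**Finite-time consensus.** Factorizations of $J_n$ into unrestricted local matrices are studied in [2]. A fixed matrix suffices if workers store their histories and combine them with signed coefficients [3]. Sparse time-varying gossip sequences are exact for every $n$ when the designer chooses the links [4, 5], and permutation routing [6] can carry pairwise schemes to other graphs. Some fixed roots of $J_n$ are known, notably de Bruijn matrices [7] and the poorly expanding matrices of Mehta and Schulman [8]. Each comes with its own graph. We know of no published construction for an arbitrary given network.

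**Faster approximate consensus.** Accelerated gossip underlies the near-optimal training methods [1, 9]. Non-reversible lifts reach the conductance bound on an enlarged state space [10, 11, 12]. Lifts with order $Dn^2$ states and a prescribed initialization can be exact [13]. Our matrix has one state per worker and is exact from every initial vector.

*Table 1: Ways to average on a network. Here $\delta$ is the accuracy, $\lambda$ the second largest eigenvalue modulus, and $\Phi$ the conductance.*

| Method | Update | Network | Exact | Steps |
|---|---|---|---|---|
| Factorization [1, 2] | time-varying, not gossip | any | yes | $\le 2D$ |
| Accelerated gossip [1, 9] | fixed, with momentum | any | no | $O(\log(1/\delta)/\sqrt{1-\lambda})$ |
| Lifting [11, 12] | fixed, extra states | any | no | $\tilde O(\log(1/\delta)/\Phi)$ |
| De Bruijn [7] | one gossip matrix | de Bruijn | yes | $O(\log n)$ |
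| **Theorem 2** | **one gossip matrix, $O(1)$ hops** | **any** | **yes** | $\tilde O(1/\psi)$ |

**Techniques we build on.** The weights $k/(k+1)$ in Lemma 1 are those of perfect shuffling by lazy swaps [14]. Their continuous analogue is the singular damping of Castro and Cox [15]. Prescribing spectra through polynomial matrices follows [16], and Lemma 2 borrows the absorbing method [17]. Our routing argument follows Chuzhoy's strategy of embedding an expander [18], with a density argument from [19] and random paths as in [20]. Switching networks were used for spanning embeddings in [21].

## 3 Setting

Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides a fixed power of $\log n$.

### 3.1 Application Layer

As in [1], $n\ge2$ workers minimize $f=\frac1n\sum_i f_i$. Each $f_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$. In each iteration a worker may draw $B$ independent unbiased gradients of variance at most $\sigma^2$. We assume nothing about how the $f_i$ relate to one another.

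### 3.2 Protocol Layer

A *gossip matrix* of a graph is a nonnegative doubly stochastic matrix whose nonzero off-diagonal entries lie on edges. A gossip step is $x_i\leftarrow\sum_jx_jW_{ji}$.

### 3.3 Topology Layer

The network $G$ is connected and undirected. Its vertex expansion is
$$\psi=\min_{0<|U|\le n/2}|\partial U|/|U|,$$
where $\partial U$ is the set of vertices outside $U$ with a neighbor in $U$. The overlay $G^c$ joins workers at distance at most $c$. One step on $G^c$ can be carried out by $c$ rounds of relaying on $G$.

### 3.4 Complexity Measures

A matrix $W$ reaches *exact consensus in $R$ steps* if $W^R=J_n$. The training complexity $T_\epsilon$ is the first iteration whose output satisfies $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. We assume $\epsilon^2\le\Delta L$.

## 4 Lower Bound

We begin with two elementary limits. The first shows that an overlay is needed.

**Proposition 1.** *No gossip matrix of a tree with $n\ge3$ reaches exact consensus.*

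The second is the usual bottleneck bound (compare [11]).

**Theorem 1.** *Suppose $\|W_1\cdots W_R-J_n\|_2\le1/2$. If the $W_t$ are gossip matrices of $G$, then $R\ge1/(4\psi)$. If they are gossip matrices of $G^c$ and $G$ has maximum degree $d\ge2$, then $R\ge1/(4d^c\psi)$.*

## 5 Exact Consensus on Every Network

**Theorem 2.** *There are absolute constants $c$ and $C$ such that, for every connected graph $G$ on $n\ge 2$ vertices, some gossip matrix $W$ of $G^c$ satisfies*
$$W^R=J_n\qquad\text{with}\qquad R\le\min\Big\{n-1,\ \frac{C(\log_2 n)^C}{\psi}\Big\}.$$

**Comparison with the lower bound.** On bounded-degree networks, requiring both exactness and a fixed matrix costs only a polylogarithmic factor. For example, every bounded-degree expander, including those of large girth, has such a matrix with $R=\mathrm{polylog}(n)$.

**Idea of the construction.** We first build $W$ without reference to $G$. Mass circulates around a loop consisting of a butterfly network, which averages $m$ lanes, and a bank of small devices, which delay the mass by random times. One delay distribution makes all nontrivial eigenvalues vanish. Its infinite tail is produced by a single device, which holds all the short cycles that the trace identity allows. The rest is produced exactly by acyclic devices. We then place this loop on $G$, using every worker once.

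### 5.1 Blocks

A *block* with $r$ registers and $k$ lanes is a doubly stochastic matrix
$$M=\begin{pmatrix}A&A_{\rm out}\\A_{\rm in}&A_0\end{pmatrix}$$
of order $r+k$. Its rows are indexed by the registers and $k$ inputs, and its columns by the registers and $k$ outputs. Registers will become workers. The *transfer matrix* of the block is
$$T(z)=A_0+zA_{\rm in}(I-zA)^{-1}A_{\rm out}.$$
Its *response* is $\mathbf 1^\top T\mathbf 1$, and its *determinant* is $\det(I-zA)$. It is *acyclic* if the digraph of $A$ is, in which case the determinant is 1.

A *gate* is a block without registers. A *delay line* passes one lane through $j$ registers in turn and has transfer $z^j$. To *wire* output $o$ to input $i$ when $M_{io}=0$, delete column $o$ and row $i$ and add their outer product. The result is again a block. A block without lanes is simply a doubly stochastic matrix on its registers.

A block is *thin* if it has $O(1)$ lanes and its registers can be given nonnegative integer depths such that:

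- each depth holds $O(1)$ registers;
- each nonzero entry joins depths that differ by $O(1)$, where inputs and outputs have depth 0.

A matrix of order $n$ is *$\Lambda$-modular* if it is obtained from thin blocks (*modules*) by joining every output to an input through a delay line (*cable*) of at least $\Lambda$ registers, and the cables hold $\Omega(n)$ registers in total.

### 5.2 Four Lemmas

For a series $F=\sum F_jz^j$, the norms $\|F\|_1$ and $\|F\|_\infty$ refer to its coefficients. A *$w$-bin* is a set of exponents $[iw,(i+1)w)$. The first lemma supplies the device with short cycles.

**Lemma 1.** *(a) For every $n\ge2$ there is a thin doubly stochastic $W$ of order $n$ with $W^{n-1}=J_n$.*

*(b) Let $\nu$ be a positive integer, $p=1/(4\nu)$ and $q=1-p$. Let $b$ and $P$ be real polynomials of degree at most $\nu/2$, without constant terms, with $\|b\|_\infty\le p$ and $\|P\|_\infty\le p/4$. Some thin two-lane block has determinant $(1-qz)(1-b)$ and transfer matrix*
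$$\frac{pz}{1-qz}J_2+\frac{P}{1-b}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

The second says that every nearly flat response can be realized exactly, subject to two integrality conditions.

**Lemma 2.** *There is a constant $K_0\ge6$ with the following property. Let $N\ge K_0$ be a power of two, and let $F$ be a polynomial of degree less than $24N$ such that:*

- *$K_0/N\le F_j\le8K_0/N$ for $0\le j<24N$;*
- *coefficients in the same $N$-bin differ by at most $1/N$;*
- *$F(1)\in2\mathbb Z$ and $F'(1)\in\mathbb Z$.*

*Then $z^{11N}F$ is the response of a thin acyclic block.*

The last two build the loop and place it on the network.

**Lemma 3.** *There is a constant $C_0$ such that, whenever $\Lambda$ is a positive integer and $n\ge C_0\Lambda\log_2 n$, some $\Lambda$-modular $W$ of order $n$ satisfies $W^R=J_n$ with $R=O(\Lambda\log^2n)$.*

**Lemma 4.** *For every connected $G$ there is an integer $\Lambda=\tilde O(1/\psi)$ with the following property. The registers of any thin or $\Lambda$-modular matrix of order $n$ can be assigned bijectively to the workers so that every nonzero entry joins workers at distance $O(1)$.*

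## 6 DeRoot: Training with a Single Gossip Matrix

**Algorithm 1** (DeRoot on worker $i$). Take $W$ and $R$ from Theorem 2, set $x_i=0$, and repeat:

1. For $R$ iterations, draw $B$ gradients per iteration at $x_i$. Let $g_i$ be their mean.
2. Set $x_i\leftarrow x_i-\alpha g_i$.
3. For $R$ iterations, set $x_i\leftarrow\sum_jx_jW_{ji}$.

**Corollary 1.** *With a suitable step size $\alpha$, DeRoot on $G^c$ has*
$$T_\epsilon=O\Big(\frac{\Delta L\sigma^2}{nB\epsilon^4}+\frac{\Delta LR}{\epsilon^2}\Big).$$

**Comparison with DeFacto and DeTAG.** The phase length depends on the network alone, and not on $\epsilon$ or the data. On paths and rings $R=O(D)$, which recovers the rate of DeFacto with no logarithm. On vertex-transitive graphs $\psi=\Omega(1/D)$ [22], so $R=\tilde O(D)$. On graphs with narrow bottlenecks DeTAG can be faster, because momentum is not subject to Theorem 1.

**Understanding the spectral gap.** Our matrix has $\lambda=0$ on the overlay of every network. On a path, the instance of [1] still forces $\Omega(n\Delta L/\epsilon^2)$ iterations for small $\epsilon$, since an overlay step moves information at most $c$ hops. Hence the bound for DeTAG in [1, Theorem 3] cannot hold for all doubly stochastic matrices. It needs a hypothesis such as symmetry.

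## 7 Conclusion

On every connected network, a single gossip matrix of constant range reaches exact consensus in $\tilde O(1/\psi)$ steps, which is nearly optimal for bounded degree. The result is theoretical: the constants $c$ and $C$ are large, and the weights are exact real numbers. Finding the smallest range $c$ and the right power of $\log n$ remains open.

---

# Supplementary Material

## A Technical Proof

Auxiliary symbols are local to each proof.

### A.1 Proof of Proposition 1 and Theorem 1

A doubly stochastic matrix sends equal weight in both directions across every cut. On a tree it is therefore symmetric. Then $W^R=J_n$ forces $W=J_n$, which is not supported on a tree with $n\ge3$. This proves Proposition 1.

For Theorem 1, let $U$ attain $\psi$, and put $M=W_1\cdots W_R$ and $u=\mathbf 1_U-\frac{|U|}n\mathbf 1$. From $u^\top Mu\le\|u\|^2/2$ we get
$$\mathbf 1_U^\top M\mathbf 1_{U^c}=\|u\|^2-u^\top Mu\ge|U|/4.$$
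Starting from $\mathbf 1_U$, all entries stay in $[0,1]$. So each step moves mass at most $|\partial U|$ out of $U$. In $G^c$, the boundary of $U$ has at most $d^c|\partial U|$ vertices. Both bounds follow. ∎

### A.2 Rules for Blocks

**(R1) Composition.** Transfer matrices multiply in series, and responses add in parallel. Determinants multiply in both cases. Suppose the outputs of a set $X$ of lanes are wired back to their inputs, where $T_{XX}(0)=0$. By the Schur complement formula, the determinant is multiplied by $\det(I-T_{XX})$. The remaining lanes $Y$ have transfer matrix
$$T_{YY}+T_{YX}(I-T_{XX})^{-1}T_{XY}.$$

**(R2) Counting.** If $I-A$ is invertible and $F$ is the response, then $F(1)$ is the number of lanes and $F'(1)$ is the number of registers. This follows from
$$A_{\rm out}\mathbf 1=(I-A)\mathbf 1,\qquad \mathbf 1^\top A_{\rm in}=\mathbf 1^\top(I-A),\qquad T'=A_{\rm in}(I-zA)^{-2}A_{\rm out}.$$

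**(R3) Thinness.** Wiring $O(1)$ thin blocks together gives a thin block, because new entries only join depths that are $O(1)$.

A *chain* is a series of gates on $O(1)$ lanes, separated by stages of delay lines. In each stage all delays lie in $[j,2j]$, for some integer $j\ge1$ depending on the stage. Chains, including single delay lines, are thin. Indeed, spread each stage over $j$ consecutive positions on a line, and let depth be the distance to the nearer end.

**(R4) Filters.** A *filter* $\varphi$ is a two-lane chain with transfer matrix $\varphi(z)J_2$. Monomials and products of filters are filters. For $w$ a power of two, put
$$S_w=(1+z+\dots+z^{w-1})/w.$$
Then $z^wS_w$ is a filter: alternate gates $J_2$ with stages of delays $(2^i,2^{i+1})$ for $0\le i<\log_2w$, and add one unit delay.

Let $\omega$ be a constant integer. Replacing a block $M$ by $M\otimes J_{2\omega}$ preserves its determinant, thinness and acyclicity. Now put $\omega$ copies of a filter $\alpha_i$ before the copies of input $i$, and $\omega$ copies of a filter $\beta_i$ after the copies of output $i$. We call this *wrapping*. The new response is $2\omega\,\alpha^\top T\beta$.

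### A.3 Proof of Lemma 1

Fix $d\in\{1,8\}$ and write $J=J_d$. We define $d$-lane blocks recursively. Block 1 is a unit delay followed by the gate $J$, so $T_1=zJ$. Given block $k$, take the gate
$$\begin{pmatrix}\frac1{k+1}J+E_k&\frac k{k+1}I\\[2pt]\frac k{k+1}I&\frac1{k+1}J\end{pmatrix},$$
where $E_k$ has zero row and column sums and entries of modulus at most $1/(d(k+1))$. Feed its second group of outputs through block $k$ into its second group of inputs. Add a unit delay on the remaining lanes to obtain block $k+1$.

We place these delays on the input side at odd levels and on the output side at even levels. A route without registers then meets at most two gates, so the blocks are thin.

Let $g_k=z/(k-(k-1)z)$. Direct computation gives
$$z\Big(\frac1{k+1}+\frac{k^2}{(k+1)^2}\cdot\frac{g_k}{1-g_k/(k+1)}\Big)=g_{k+1},\qquad \Big(1-\frac{k-1}kz\Big)\Big(1-\frac{g_k}{k+1}\Big)=1-\frac k{k+1}z.$$
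Since $JE_k=E_kJ=0$, induction with (R1) shows that block $\nu$ has determinant $1-\frac{\nu-1}\nu z$ and transfer matrix
$$T_\nu=g_\nu J+E(z),\qquad E(z)=\sum_{j=1}^{\nu-1}\Big(\frac{\nu-j+1}\nu\Big)^2E_{\nu-j}z^j.$$
Thus $E(z)$ can be any matrix polynomial with zero row and column sums, exponents in $[1,\nu/2]$, and coefficients of modulus at most $1/(2d\nu)$.

For (a), take $d=1$ and $\nu=n$, and close the lane. The determinant becomes $(1-\frac{n-1}nz)(1-g_n)=1-z$. So $W$ is nilpotent on $\mathbf 1^\perp$, and $W^{n-1}=J_n$.

For (b), take $d=8$, so that the coefficient bound is $p/4$. Put
$$u=e_1-e_2,\qquad v=e_3+e_4+e_5-e_6-e_7-e_8,\qquad E=(Pu+bv/6)(u+v)^\top,$$
and close lanes $3,\dots,8$. The closed part of $T_\nu$ has eigenvalue $3g_\nu/4$ on $\mathbf 1$, eigenvalue $b$ on $v$, and is zero on their orthogonal complement. By (R1), the determinant is
$$\big(1-\tfrac{\nu-1}\nu z\big)\big(1-\tfrac34g_\nu\big)(1-b)=(1-qz)(1-b).$$
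The transfer matrix on lanes 1 and 2 is
$$\frac{g_\nu/8}{1-3g_\nu/4}\mathbf 1\mathbf 1^\top+\Big(P+\frac{Pb}{1-b}\Big)uu^\top,$$
which simplifies to the stated one. ∎

### A.4 Proof of Lemma 2

Write $S=S_N$. Call a polynomial *regular* if its coefficients are nonnegative and $O(1/N)$, and consecutive coefficients in an $N$-bin differ by $O(1/N^2)$.

**(Step 1: a block that depends linearly on a free polynomial.)** On four lanes let
$$u=e_1-e_2,\qquad v=e_3-e_4,\qquad \Gamma=\Big(1-\frac1N\Big)I+\frac1N\begin{pmatrix}0&J_2\\J_2&0\end{pmatrix}.$$
Form a chain from the gates $\Gamma+\eta_kuv^\top$ for $0\le k<N$, where $|\eta_k|\le1/(2N)$. Separate the gates by delays $(2,2,1,1)$, and end with a unit delay.

The vectors $u$ and $v$ are eigenvectors of $\Gamma$ and of the delay matrix, and $v^\top u=0$. So all terms containing two of the $\eta_k$ vanish. The transfer matrix is
$$z^N(U+Puv^\top),\qquad P=(1-1/N)^{N-1}\sum_k\eta_kz^k.$$
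Here $U=\Gamma(\operatorname{diag}(z,z,1,1)\Gamma)^{N-1}$ does not depend on the $\eta_k$. Every $P$ of degree less than $N$ with $\|P\|_\infty\le1/(6N)$ is available.

Counting routes with $2j+1$ crossings between the two pairs of lanes, the coefficient of $z^k$ in $U_{13}$ is
$$\frac12\sum_{j\ge0}N^{-2j-1}(1-1/N)^{N-2j-1}\binom kj\binom{N-1-k}j.$$
The product of binomials is at most $N^{2j}/j!$, and its increments in $k$ have modulus at most $2N^{2j-1}/j!$. Hence $U_{13}$ is regular.

Let $s,t\ge-3N$, and let $a\ge0$ be a multiple of $N$. Wrap the chain with $\omega=1$ and
$$\alpha=z^{5N}(1,z^sS^2,z^sS^2,z^sS^2),\qquad \beta=z^{5N+a}(z^tS^2,z^tS^2,1,z^tS^2).$$
The response is
$$z^{11N}z^a\big[Q_{s,t}+2(1-z^sS^2)(1-z^tS^2)P\big].\tag{1}$$
The background $Q_{s,t}$ does not depend on $P$. It equals $2U_{13}$ plus $S^2$ times a nonnegative Laurent polynomial of mass $O(1)$, so it is regular. Its exponents lie in $[0,7N)$ if $s,t\in\{0,N\}$. They lie in $[-6N,N)$ if $s,t\in\{2-2N,\,2-3N\}$.

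**(Step 2: an absorber.)** We claim that there are a constant $c_1>0$ and a regular $Q$ of degree less than $24N$ with the following property. The polynomial $z^{11N}(Q+E)$ is the response of a thin acyclic block whenever
$$\deg E<24N,\qquad E(1)=E'(1)=0,\qquad \|E\|_\infty\le c_1/N.$$

Put $\phi_0=1-S^2$, $\phi_1=1-z^NS^2$ and $Y=S/(N(1-z))$. Since $\phi_1-z^N\phi_0=1-z^N$ and $(1-z^N)Y=S^2$, we have
$$\phi_0(1-z^NY)+\phi_1Y=1.$$

First suppose $\deg E<13N$. Square this identity and multiply by $E$ to obtain
$$E=\phi_0^2P_0+\phi_0\phi_1P_1+\phi_1^2P_2.$$
Division by $1-z$ takes partial sums, and $(1-z)^2$ divides $E$. So the $P_i$ are polynomials of degree less than $17N$ with $\|P_i\|_\infty=O(\|E\|_\infty)$. Cut each $P_i$ into its 17 bins, and use one block (1) per piece. These 51 blocks in parallel produce $E$ on top of a fixed regular background supported in $[0,23N)$.

Now reflect exponents by $j\mapsto24N-1-j$. This preserves bins and replaces the shifts $0,N$ by $2-2N,\,2-3N$. So 51 further blocks handle every $E$ supported in $[11N,24N)$, with a fixed background supported in $[N,24N)$.

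A general $E$ is a sum of one polynomial of each kind. To get the first, restrict $E$ to $[0,12N)$ and add $xz^{11N}S+yz^{12N}S$, choosing $x,y=O(N\|E\|_\infty)$ so that the value and derivative at 1 vanish. This proves the claim. By (R2), $Q(1)$ is even and $Q'(1)$ is an integer.

**(Step 3: rounding.)** Let $\|Q\|_\infty\le C_1/N$. Take a large power of two $\rho$, and put $K_0=(C_1+1)\rho^2$ and $w=N/\rho$. Implied constants in this step do not depend on $\rho$.

The coefficients of $F^*=F-\rho^2Q$ are at least $\rho^2/N$. On each $w$-bin they sum to at least $\rho$ and vary by $O(1/w)$. Let $s_i=\sum_{j<iw}F_j^*$. On bin $i$, place
$$\lfloor s_{i+1}\rfloor-\lfloor s_i\rfloor\ge\rho$$
copies of the *box* $z^{iw}S_w$. The total number of boxes is $F^*(1)$, which is even.

Let $E$ be $F^*$ minus all the boxes. Then $E(1)=0$ and $\|E\|_\infty=O(1/w)$, and all partial sums of $E$ are $O(1)$. Hence $E'(1)=O(N)=O(\rho w)$. Also $E'(1)$ is an integer, because the number of boxes is even.

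Choose $O(1)$ boxes in each of $\rho$ interior bins, and shift each by at most $w$ positions, so that $E'(1)$ becomes zero. There are enough boxes once $\rho$ is large. We still have $\|E\|_\infty=O(\rho/N)$.

For a large constant $\rho$, Step 2 therefore realizes $z^{11N}(Q+E/\rho^2)$. Take $\rho^2$ copies of that block. Realize the boxes, multiplied by $z^{11N}$, in pairs: each pair is a filter $z^wS_w$ with suitable delays on its two outputs. These $O(1)$ blocks in parallel have response $z^{11N}F$. ∎

### A.5 Proof of Lemma 3

We choose constants in this order: a small negative power of two $\eta$, a large integer $\omega$, and a large $C_0$. In Steps 1–4, implied constants in the estimates do not depend on them.

**(Step 1: the required response.)** Let $N$ be the least power of two that is at least $\max\{\Lambda(1+\log_2n),\,K_0,\,1/\eta\}$, and put $\ell=12N$. Let $m$ be the power of two with $\eta/4<mN/n\le\eta/2$. Taking $C_0$ large makes $m$ exceed any given constant.

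Let $\nu$ be the largest integer for which $p=1/(4\nu)$ and $q=1-p$ satisfy $pq^{\ell-1}\ge m/n$. The value $\lceil n/(8m)\rceil$ qualifies. So $m/n\le p\le2m/n$, and
$$\eta/4\le pN\le\eta.$$
Maximality of $\nu$ gives $m/n>pq^{\ell-1}/(1+4p)$. Hence $pq^{\ell-1}-m/n=\vartheta p^2$ for some $\vartheta\in[0,4]$. Define
$$b=p\sum_{j=1}^{\ell-1}q^{j-1}z^j+\vartheta pz^\ell S_N,\qquad \Theta=q^{\ell-1}-\vartheta(1-qz)S_N.$$
Then $\|b\|_\infty\le p$, and $d_b=\deg b$ satisfies $N<d_b<13N\le\nu/2$. Summing the geometric series gives
$$\Pi:=(1-qz)(1-b)=1-z+pz^\ell\Theta,\qquad \Pi(1)=m/n.$$
The response we need is $F=mp\Theta/\Pi$. It satisfies
$$\Pi\cdot(1-z^\ell F/m)=1-z,\qquad F(1)=m,\qquad (z^\ell F)'(1)=n.\tag{2}$$

In the submultiplicative norm $\sum_j|a_j|q^{-j}$, both $b$ and $\Theta-1$ are $O(\eta)$. Therefore so is $\Theta/(1-b)-1$. It follows that
$$F_j=mpq^j(1+O(\eta))\quad\text{for all }j\ge0,\qquad \mu:=\frac{\Theta(1/q)}{1-b(1/q)}=1+O(\eta).\tag{3}$$

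**(Step 2: matching the pole at $1/q$.)** Put $w=N/\eta$ and $a=4w$, so that $pw\in[1/4,1]$. For $\theta\in[0,1]$ let
$$V=S_w\cdot\Big(\tfrac{1-\theta}2(1+z^{2w})+\theta z^w\Big).$$
Then $z^{3w}V$ is a filter. Its second factor comes from two stages of delays $(w,2w)$, separated by a gate that swaps the lanes with probability $\theta$.

Let $t\ge6w$. Apply Lemma 1(b) with $P=zr$, where $r$ is chosen in Step 3. Wrap the block with
$$\alpha=z^{3w}(z^a,V),\qquad \beta=z^{11N+t-1-3w}(z^a,V).$$
We obtain a thin block with $4\omega$ lanes, determinant $\Pi$, and response $z^{11N}(F^{\rm s}+F^{\rm f})$, where
$$F^{\rm s}=\frac{\omega pz^t(z^a+V)^2}{1-qz},\qquad F^{\rm f}=\frac{2\omega z^t(z^a-V)^2\,r}{1-b}.$$

We choose $t$ and $\theta$ so that $t^*=t+2a$ is a multiple of $12N$ and
$$\omega q^{-t}\big(q^{-a}+V(1/q)\big)^2=m\mu.\tag{4}$$
To see that this is possible, let $\theta$ run over $[0,1]$. Then $V(1/q)$ sweeps an interval of length at least $(q^{-w}-1)^2/2\ge1/32$, while $1\le q^{-a}+V(1/q)=O(1)$. So the square in (4) varies by a factor $1+\Omega(1)$. This exceeds the factor $q^{-12N}=1+O(\eta)$ between consecutive admissible values of $t$.

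Equation (4) shows that $q^{-t}$ is within constant factors of $m/\omega$. Thus $t\ge6w$ for large $m$, and $t^*=O(w\log n)$. It also gives
$$F_j^{\rm s}=\mu\,mpq^j\chi_j,\tag{5}$$
where $\chi_j$ is the fraction of the value of $z^t(z^a+V)^2$ at $1/q$ contributed by exponents at most $j$. The top term $z^{t^*}$ contributes at least a quarter of that value. All other coefficients are at most $3/w$. Hence, for $j<t^*$, we have $0\le\chi_j\le3/4$, and the increments of $\chi_j$ are $O(1/w)$.

**(Step 3: matching the other poles.)** Work in $\mathbb R[z]/(1-b)$, with the $\ell^1$ norm on representatives of degree less than $d_b$. Multiplication by $z^{-1}$ is the operator $Z$ with $Zz^j=z^{j-1}$ for $j\ge1$ and $Z1=b/z$. Therefore $\|Z\|\le1$ and $\|Z^{d_b}\|\le\|b\|_1\le e^{-13}$, which gives
$$\|Z^j\|=O(e^{-j/N}).$$

We also need the bound
$$\|Z^{d_b}y\|_\infty\le2p\|y\|_1.\tag{6}$$
Each application of $Z$ removes a constant term $y_0$, shifts the rest, and adds $y_0b/z$. This lowers the $\ell^1$ norm by at least $|y_0|/2$. So the removed terms have total modulus at most $2\|y\|_1$. After $d_b$ applications, only contributions from the added terms remain, and (6) follows.

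The element $1-qz$ has inverse $-\sum_{j\ge1}(Z/q)^j$, of operator norm $O(N)$. Multiplication by $z^{-a}V$ is a convex combination of powers $Z^j$ with $j\ge w$, so its norm is at most $1/2$. We may therefore define $r$, of degree less than $d_b$, by
$$r\equiv\frac{mp}{2\omega}\,z^{-t^*}(1-z^{-a}V)^{-2}(1-qz)^{-1}\Theta\pmod{1-b}.\tag{7}$$
Using (6) and $m/\omega=O(e^{t/N})$, we get
$$\|r\|_\infty=O\big(pe^{-t^*/N}m/\omega\big)=O(pe^{-8/\eta})=O(\eta p).$$
So $P=zr$ is admissible in Lemma 1(b), and $\|F^{\rm f}\|_\infty=O(\eta\omega p)$.

Let $H=F-F^{\rm s}-F^{\rm f}$. The polynomial $\Pi H$ is divisible by $1-qz$ by (4), and by $1-b$ by (7). These factors are coprime, since $|b(1/q)|<1$. So $H$ is a polynomial. Its growth at infinity shows that $\deg H<t^*$. Since $mq^{t^*}=\Omega(\omega)$, equations (3) and (5) give
$$H_j=mpq^j\big(1-\chi_j+O(\eta)\big),\qquad 0\le j<t^*.\tag{8}$$
By (2) and (R2), $H(1)=m-4\omega$ is even and $H'(1)$ is an integer.

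**(Step 4: realizing the remainder.)** Cover $[0,t^*)$ by the windows $[12Ni,\,12N(i+2))$ contained in it. Share each coefficient of $H$ equally among the one or two windows that contain its exponent.

By (8), $H_j$ varies by a factor $1+O(\eta)$ on each window, and $H_j=\Omega(\omega\eta/N)$. Choose $\omega$ so that $H_j\ge100K_0/N$. If a window's share has least coefficient $h$, split it into $\lfloor Nh/(2K_0)\rfloor$ equal pieces. For small $\eta$, each piece has coefficients in $[2K_0/N,\,5K_0/N]$, varying by at most $1/N$ on each $N$-bin.

List the pieces in window order. From each piece but the last, in turn, move a polynomial $xz^jS_N+yz^{j+N}S_N$ to the next piece, using two bins common to both windows. Choose $x+y\in[0,2)$ to make the current piece's value at 1 an even integer. Then choose $y\in[0,1/N]$ to make its derivative at 1 an integer. The last piece has both properties because $H$ does.

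These changes are constant on bins and alter each coefficient by at most $6/N$. So Lemma 2 applies to every piece, after shifting its window to the origin. Delay lines restore the shifts.

Together with the block of Step 2, we now have a bank of thin modules in parallel. Its determinant is $\Pi$ and its response is $z^{11N}F$. By (R2), it has $m$ lanes.

**(Step 5: closing the loop.)** Follow the bank with a butterfly, that is, $\log_2m$ layers of gates $J_2$ whose product is $J_m$. Insert cables before, between and after these layers. Give the cables of each layer a common length of at least $\Lambda$, with these lengths summing to $N$. The cables hold $mN\ge\eta n/4$ registers.

The resulting block has $A_0=0$ and response $z^\ell F$. By (2) and (R2), it has exactly $n$ registers. Its transfer matrix $T$ has rank one and trace $\varphi=z^\ell F/m$. Closing all lanes gives a $\Lambda$-modular matrix $W=A+A_{\rm out}A_{\rm in}$. By (R1) and (2),
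$$\det(I-zW)=\Pi\cdot(1-\varphi)=1-z.$$
Thus $W^j=J_n$ for all large $j$, and
$$(1-z)(I-zW)^{-1}=I+\sum_{j\ge1}(W^j-W^{j-1})z^j$$
is a polynomial. It remains to bound its degree.

Put $\mathcal R=(I-zA)^{-1}$. The Woodbury identity gives
$$(I-zW)^{-1}=\mathcal R+z\mathcal RA_{\rm out}\Big(I+\frac{\Pi}{1-z}T\Big)A_{\rm in}\mathcal R.$$
Each cofactor of $I-zA$ is a signed sum over a path and a family of disjoint cycles in the digraph of $A$. A path meets at most one module of the bank and at most $N$ cable registers. All cycles lie in the block of Step 2. Every module has $O(N\log n)$ registers.

Hence $\mathcal R$, $T$ and $(I-zW)^{-1}$ grow at infinity at most like $|z|^{O(N\log n)}$. Therefore $W^R=J_n$ with $R=O(N\log n)=O(\Lambda\log^2n)$. ∎

### A.6 Proof of Lemma 4

We use the following published results. The *load* of a vertex is the total flow, or the number of paths, using it.

- **(C1)** [23] The vertices of a connected graph can be ordered, from any given vertex to any other, with consecutive vertices at distance at most 3.
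- **(C2)** [24, 25] In $G$, one unit of flow can be sent between all pairs of vertices simultaneously, with loads $O(n\log n/\psi)$.
- **(C3)** [26] Suppose $k$ pairs in an undirected graph admit a flow of total value $x$, with at most one unit per pair and loads at most 1. Then $\Omega(x/\mathrm{polylog}\,k)$ of the pairs can be joined by paths with loads $O(1)$.
- **(C4)** [27] Suppose every vertex can send one unit to a set of $k$ sinks, with loads at most $x$. Then the graph has a spanning forest with one sink per tree and at most $(1+\ln k)x$ vertices per tree.
- **(C5)** [28] For every even $g$ and every $d\ge3$, some bipartite $d$-regular multigraph on $g$ vertices has second largest eigenvalue at most $2\sqrt{d-1}$.
- **(C6)** [29] For $k\ge2$ a power of two, the Beneš network has $k$ inputs, $k$ outputs, $O(k\log k)$ switches of degree 4, and $2\log_2k$ layers of $k$ links. For every permutation, its links split into $k$ input-to-output paths realizing that permutation.

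Order the workers by (C1). For a thin matrix, list its registers by depth and assign them in this order. This settles the thin case.

For the modular case, cut the order into $h$ consecutive *cells*, each with between $K$ and $2K$ workers. The constant $K$ is chosen later. Let $\mathcal H$ be the graph on the cells in which two cells are adjacent if they are consecutive or joined by an edge of $G$. Workers in equal or adjacent cells are at distance $O(K)$. An *interval* is a set of consecutive cells.

Project the flow of (C2) to $\mathcal H$ and divide by $K^2$. This gives a unit flow between all pairs of cells with loads at most $h\xi$, for an integer $\xi=O(\log n/\psi)$.

**Routing claim.** *There is an integer $\tau=\tilde O(1/\psi)$ with the following property. Take disjoint intervals of $\tau$ cells, grouped in pairs, with one marked cell in each. The marked cells of each pair can be joined by a walk of exactly $4\tau$ cells, repetitions allowed, so that every cell is visited $O(1)$ times in total. The constants do not depend on $K$.*

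Steps 1–3 prove the claim. We may assume $h\ge2\tau$.

**(Step 1: an embedded expander.)** Let $\gamma=1/\mathrm{polylog}(n)$ be a quarter of the fraction guaranteed by (C3) for at most $n$ pairs. Put $d=\lceil(C_2\log n/\gamma)^2\rceil$ for a large constant $C_2$. Take $g=2\lfloor h/(2d\xi)\rfloor$ disjoint intervals $I_1,\dots,I_g$, each made of $d$ segments of $\xi$ cells. Our choice of $\tau$ will ensure $g\ge2$.

Place the multigraph of (C5) on these intervals. Give each end of each edge its own segment, whose first cell is its terminal. Every terminal can spread one unit evenly over its segment, and then evenly over $\mathcal H$, with total loads at most 2. Joining the two spreads of an edge routes that edge.

By (C3), at least $\gamma gd$ edges can be routed on paths with loads $O(1)$. These paths have total length $O(h)$. So at least $\gamma gd/2$ of them have length $O(\xi/\gamma)$. Keep only those edges.

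Let $e(U)$ count the kept edges inside $U\subseteq[g]$, and put $\alpha=1/\log_2n$. Let $X$ maximize $e(U)/|U|^{1+\alpha}$. The maximum $\mu$ is at least $\gamma d/4$. By the eigenvalue bound,
$$\gamma d|X|/4\le e(X)\le d|X|^2/(2g)+\sqrt d\,|X|,$$
so $|X|\ge\gamma g/4$. For $U\subset X$ with $|U|\le|X|/2$, maximality gives
$$e(U,X\setminus U)\ge\mu\big(|X|^{1+\alpha}-|U|^{1+\alpha}-|X\setminus U|^{1+\alpha}\big)\ge\mu(2^\alpha-1)|U|\ge|U|.$$

Consider the lazy walk on $X$ that crosses each kept edge with probability $1/(2d)$. By Cheeger's inequality, for some $\kappa=O(d^2\log n)$, all its $\kappa$-step transition probabilities are at least $1/(2|X|)$.

**(Step 2: attaching every cell.)** The set $\bigcup_{u\in X}I_u$ has $\Omega(\gamma h)$ cells. Let every cell spread one unit evenly over this set, and then move the flow in each $I_u$ to the first cell of $I_u$. The loads are $O(d\xi/\gamma)$.

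Apply (C4) with these first cells as sinks, and add $I_u$ to the tree of $u$. We obtain connected *territories* $T_u\supseteq I_u$ for $u\in X$, with every cell in one or two of them. Fix an integer $\zeta=O(d\xi\log n/\gamma)$, at least $d\xi$, that bounds both the territory sizes and the lengths of the kept paths. Put
$$s=128(\kappa+1)^2,\qquad \tau=s\zeta.$$

**(Step 3: disjoint routes in the expander.)** Any $j$ of the given intervals meet at least $js$ territories. By Hall's theorem, each interval can be given $s$ territories that meet it, with no territory given twice.

For each pair of intervals, independently, choose a uniform $y\in X$. From each side, run a $\kappa$-step walk started at a uniformly chosen assigned territory and conditioned to end at $y$. Averaged over $y$, the law of each half is at most twice its unconditioned law.

The walk is doubly stochastic and the starting sets are disjoint. So the expected number of routes through any vertex of $X$ is at most $4(\kappa+1)/s$. For each route $i$, it follows that
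$$\sum_{j\ne i}\Pr[\text{routes }i\text{ and }j\text{ meet}]\le(2\kappa+1)\cdot4(\kappa+1)/s\le1/16.$$
Each meeting event thus has probability at most $1/16$, and the events on which it depends have total probability at most $1/8$. The asymmetric Lovász local lemma, with weights twice the probabilities, gives vertex-disjoint routes. Shorten them to paths.

Convert each route to a walk in $\mathcal H$, moving inside the two end intervals, inside territories, and along kept paths. Each cell is visited $O(1)$ times, and each walk has at most $2\tau+(4\kappa+2)\zeta\le3\tau$ cells. Pad it to $4\tau$ cells by sweeping back and forth in an end interval. This proves the claim.

**(Step 4: a switchboard.)** The positions of the modules depend on which workers the cables occupy. The routes of the cables depend in turn on those positions. We break this circle by reserving a fixed set of workers that can realize any wiring.

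Let $\beta\ge2$ be a constant power of two such that every module has at most $\beta$ lanes and the cables hold at least $n/\beta$ registers. For large constants $C_3$ and $C_4$, put
$$Z=\lceil C_3\beta\tau\log_2n\rceil,\qquad \Lambda=C_4KZ.$$
A $\Lambda$-modular matrix has $n\ge\Lambda$, so $h\ge Z$. Partition the cells into $t$ intervals, called *zones*. Here $t$ is a power of two, and the zone lengths lie in $[Z,2Z]$ and differ by at most one.

Take the Beneš network with $k=\beta t$ inputs. Identify input $i$ with output $i$, and call this node *socket* $i$. Put $\beta$ sockets and an equal share of the switches in each zone, each node at a marked cell of its own interval of $\tau$ cells. The links split into at most seven matchings. Route each matching by the claim, and reserve one worker for every visit to a cell.

For each socket, also reserve two *stubs* of $\lceil h/t\rceil$ workers. A stub takes one worker in each cell of the zone, and a second in the last cell if needed. By (C1) applied to a path, a stub can be traversed in steps of $O(1)$ cells, from its socket to within one cell of any prescribed cell of its zone.

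We have reserved $O(\beta)$ workers per cell. Fix $K$ so that this is at most $K/(2\beta)$.

Now take any permutation $\pi$ of the sockets and, for each socket $i$, any cell $y_i$ in its zone. By (C6), the reserved workers split into $k$ sequences, each consisting of a stub, a path through the network, and another stub. Sequence $i$ starts next to $y_i$, ends next to $y_{\pi(i)}$, and takes steps of length $O(1)$ in $\mathcal H$. All sequences have the same length $\ell_1=O(Z)$, independent of these choices, and $k\ell_1\le n/(2\beta)$.

**(Step 5: placing the registers.)** From the middle of each cable $e$, remove $j_e\ell_1$ registers, where the integers $j_e$ satisfy
$$1\le j_e\le\lfloor2|e|/(3\ell_1)\rfloor,\qquad \sum_ej_e=k.$$
Such integers exist when $C_4$ is large. There are at most $n/\Lambda\le k$ cables, and the upper bounds sum to at least $\sum_e|e|/(2\ell_1)\ge n/(2\beta\ell_1)\ge k$.

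Attach the remaining cable ends to their modules. Each extended module is thin by (R3), and has at least $\Lambda/7>4KZ$ registers. List the extended modules one after another, each in order of depth. Assign this list, in order, to the $n-k\ell_1$ unreserved workers.

Every cell has an unreserved worker. So the nonzero entries of an extended module join cells at distance $O(1)$. Its loose cable ends have depth $O(1)$, and hence lie within $O(1)$ cells of the cell $y$ where the module begins.

A zone has at most $4KZ$ workers, so at most one module begins in it. Give each lane of that module its own socket $i$ in the zone, with $y_i=y$. Choose $y_i$ arbitrarily for the unused sockets.

The number of used sockets equals the number of cables, so exactly $\sum_e(j_e-1)$ sockets are unused. Give $j_e-1$ of them to cable $e$. Let $\pi$ lead from the socket where $e$ starts, through these unused sockets, to the socket where $e$ ends. This defines a permutation. Place the removed registers of $e$ along the corresponding $j_e$ sequences.

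Every worker now holds exactly one register. Every nonzero entry joins cells at distance $O(1)$ in $\mathcal H$, and hence workers at distance $O(K)=O(1)$ in $G$. ∎

### A.7 Proof of Theorem 2

Take $\Lambda=\tilde O(1/\psi)$ from Lemma 4. If $n\ge C_0\Lambda\log_2n$, use the matrix of Lemma 3. Otherwise use Lemma 1(a), for which $R=n-1=O(\Lambda\log n)$. In both cases $R=\tilde O(1/\psi)$, and Lemma 4 makes $W$ a gossip matrix of $G^c$ for an absolute constant $c$. Finally, $W$ is nilpotent on the $(n-1)$-dimensional space $\mathbf 1^\perp$, so also $W^{n-1}=J_n$. ∎

### A.8 Proof of Corollary 1

Since $W^R=J_n$, all workers begin each phase at the same point. A phase is then exactly one SGD step on $f$, with gradient variance at most $\sigma^2/(nBR)$. By [30], some iterate among the first
$$O\Big(\frac{\Delta L}{\epsilon^2}+\frac{\Delta L\sigma^2}{nBR\epsilon^4}\Big)$$
satisfies $\mathbb E\|\nabla f\|^2\le\epsilon^2$. Each phase takes $2R$ iterations, which gives the bound. ∎
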